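\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}[1]{\mathbb I_{\{#1\}}}

\begin{document}
\title{Semi-Gradient SARSA Routing: Counterexamples and an Elementary Proof of a Corrected Joint Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers routing over parallel servers with a policy learned by semi-gradient SARSA. Wu, Yu, Zhang, and Jin state that in every stabilizable system the traffic is bounded in the mean, its law converges, and the weights converge almost surely to the least-squares fit of the optimal action value. That statement cannot be proved at full strength, because each of its three conclusions has a counterexample. A corrected theorem is proved instead, with the weights projected onto a compact convex set. For superlinear basis functions, the traffic is stable at every temperature exactly when the system is stabilizable. Under an explicit gain condition, the weights converge to a temporal-difference fixed point and the two-step average of the traffic law converges. The gain condition is verified at high temperature for every stabilizable system, given a suitable prior in the softmax. The proof uses one Lyapunov function for all weights and observes the iterates when the system empties. It needs no Poisson equation, limiting differential equation, or stochastic approximation theorem.
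\end{abstract}

\section{Introduction}

\subsection{Motivation}
A router that learns while it operates is part of a feedback loop. Its weights determine the queues, and the queues supply the data that move the weights. With infinite buffers neither the data nor the updates are bounded, so stability and convergence have to be established together.

Wu, Yu, Zhang, and Jin \cite[Theorem 1]{wu25} state such a joint guarantee for a semi-gradient SARSA (SGS) algorithm. Their argument combines a weight-dependent Lyapunov function, an ergodic theorem in weighted norms, and the ordinary differential equation (ODE) method of \cite{bmp}. An attempt to simplify it raises two questions:
\begin{enumerate}
\item Which parts of the guarantee are true?
\item How little machinery is needed to prove them?
\end{enumerate}

\subsection{Related Work}
The closest work is \cite{wu25}, which supplies the model, and its predecessor \cite{wu24}, which concerns convergence of the weights to a bounded region. I know of no later proof or correction of the theorem in \cite{wu25}.

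For a fixed policy, Tsitsiklis and Van Roy \cite{tvr} showed that linear temporal-difference (TD) learning converges to the solution of a projected Bellman equation, which need not be the least-squares fit. Inequality \eqref{eq:diss} below comes from their analysis. The use of Brouwer's theorem to find a fixed point under a changing policy follows \cite{dfvr}. Linear SARSA converges when the policy depends weakly on the weights \cite{melo,zou}, and \cite{zou} uses a projection as this paper does. Convergence to a region is studied in \cite{gordon,zhang}. These SARSA results concern bounded features.

On the queueing side, Subedi \cite{subedi} studies the drift of softmax routing with fixed parameters and a service-rate prefactor. Van Kempen et al.\ \cite{kempen} learn a two-server routing rule that is updated when the system is empty.

Three techniques below are borrowed. Analyzing a per-step recursion over regeneration cycles follows Marbach and Tsitsiklis \cite{mt}. Differentiating path probabilities is the likelihood-ratio method \cite{glynn}. Exponentiating a Lyapunov function with bounded increments follows Hajek \cite{hajek}.

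\subsection{Methodology and Contribution}
The theorem of \cite{wu25} is false as stated, so this paper proves a corrected version (Theorem~\ref{thm:main}). The main simplification is a Lyapunov function whose slope is a slowly rising staircase. It does not involve the weights, so it controls the traffic however they move in a compact set. The system then empties regularly, and the squared weight error at those times obeys a scalar inequality that can be analyzed directly.

The contributions are:
\begin{enumerate}
\item Counterexamples to all three conclusions of \cite[Theorem 1]{wu25}, for every discount factor and temperature.
\item A stability proof for the learning process itself, with unbounded features and costs.
\item An elementary proof of joint convergence under a gain condition, and a parameter range in which that condition holds.
\end{enumerate}

The correction changes the limit of the weights and averages the traffic law over two steps. The counterexamples force a change in both conclusions. It also adds a projection, monotone step sizes, growth conditions, and the gain condition. The last makes precise a small-Lipschitz-constant requirement that appears in the proof in \cite{wu25} but not in its statement. I do not claim that every added hypothesis is necessary.

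Section~\ref{sec:model} gives the model and the original claim. Section~\ref{sec:main} proves the corrected theorem. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:con} concludes.

\section{Modeling and Formulation}\label{sec:model}

\subsection{System modeling}
There are $N$ exponential servers with rates $\mu_n>0$ and Poisson arrivals of rate $\lambda>0$. The system is \emph{stabilizable} if $\lambda<\sum_n\mu_n$. For a state $x\in\mathbb Z_{\ge0}^N$ put $|x|=\sum_nx_n$ and
\[
R(x)=\lambda+\sum_n\mu_n\ind{x_n>0},\qquad \bar R=\lambda+\sum_n\mu_n .
\]
At the $k$th transition epoch $t_k$, with $t_0=0$, the state and action are $z[k]=(x[k],a[k])$. From $(x,a)$ the next state is $x+e_a$ with probability $\lambda/R(x)$, and $x-e_n$ with probability $\mu_n\ind{x_n>0}/R(x)$. The holding time is $\xi_k/R(x[k])$, where $\xi_k$ is a unit exponential independent of the past and of the jump.

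The two notions of traffic convergence in \cite{wu25} are
\begin{align}
&\limsup_{t\to\infty}\frac1t\int_0^t\E|x(s)|\,ds<M_0,\label{eq:bounded}\\
&\lim_{k\to\infty}\|\Pr(x[k]\in\cdot)-d^*\|_{\rm TV}=0,\label{eq:tv}
\end{align}
where the constant $M_0<\infty$ and the law $d^*$ do not depend on the initial condition. The limit written in \cite{wu25} for \eqref{eq:bounded} is read here as an upper limit.

\subsection{MDP formulation}
The one-step cost of the Markov decision process (MDP) is
\[
c[k+1]=(t_{k+1}-t_k)\sum_nC_n(x_n[k+1]),
\]
and the discount factor is $\gamma\in(0,1)$. The optimal action value $Q^*$ is approximated by $w^T\phi(x,a)$, where $\phi(x,a)\in\mathbb R^{NP}$ has entries $\phi_{n,j}(x_n+\ind{n=a})$. The target $w^*$ of \cite{wu25} minimizes
\begin{equation}\label{eq:ls}
\sum_{x,a}d^*(x)\pi^*(a|x)\big(Q^*(x,a)-w^T\phi(x,a)\big)^2,
\end{equation}
where $\pi^*$ is greedy for $Q^*$.

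Define the index of server $n$ and the softmax policy by
\begin{align*}
I_n(y;w)&=\sum_jw_{n,j}\big(\phi_{n,j}(y+1)-\phi_{n,j}(y)\big),\\
\pi_w(n|x)&=\frac{p_ne^{-I_n(x_n;w)/\iota}}{\sum_bp_be^{-I_b(x_b;w)/\iota}} .
\end{align*}
Here $\iota>0$ is the temperature and the prior $p$ is a positive probability vector. Uniform $p$ gives exactly the policy of \cite{wu25}.

\subsection{Learning algorithm}
The action $a[k+1]$ is drawn from $\pi_{w[k]}(\cdot|x[k+1])$. Put
\[
\delta_k(v)=\big(c[k+1]+\gamma v^T\phi(z[k+1])-v^T\phi(z[k])\big)\phi(z[k]).
\]
The \emph{restrained} update of \cite{wu25} is
\begin{equation}\label{eq:orig}
w[k+1]=w[k]+\kappa_k\alpha_k\delta_k(w[k]).
\end{equation}
Here $\kappa_k$, written $1/B_\alpha[k]$ there, is the largest number in $[0,1]$ that keeps the weight $w_{n,H}$ of each highest-degree function $\phi_{n,H}$ at or above a given $w_l>0$.

\emph{The original claim.} The hypotheses of \cite[Theorem 1]{wu25} are the following.
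\begin{itemize}
\item The system is stabilizable, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$.
\item The $\phi_{n,j}$ are nonnegative, nondecreasing, and linearly independent. Each $\sum_j\phi_{n,j}$ is unbounded and $\mathcal O(C_n)$.
\item For some $B_{de},\epsilon_w>0$ one has $\phi_{n,H}'',\phi_{n,H}'''\le B_{de}$ and, for large $y$,
\[
\Big(1-\frac{\lambda}{\sum_b\mu_b}\Big)\phi_{n,j}'(y)\ge4B_{de}+\epsilon_w .
\]
\end{itemize}
The claimed conclusions, for \eqref{eq:orig} with uniform $p$, are \eqref{eq:bounded}, \eqref{eq:tv}, and $w[k]\to w^*$ a.s.

\emph{The corrected setting.} Fix a compact convex set $K$ containing $w[0]$. With $\Pi$ the Euclidean projection onto $K$, use
\begin{equation}\label{eq:proj}
w[k+1]=\Pi\big(w[k]+\alpha_k\delta_k(w[k])\big).
\end{equation}

\begin{assum}\label{as:basis}
The $\phi_{n,j}$ and $C_n$ grow at most polynomially, and the vectors $\phi(z)$ span $\mathbb R^{NP}$. With $\underline I(y)=\min_{n,\,w\in K}I_n(y;w)$, one of the following holds.
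\begin{itemize}
\item[(R1)] $\underline I(y)\to\infty$ as $y\to\infty$; $\iota$ and $p$ are arbitrary.
\item[(R2)] $\underline I$ is bounded below, $\lambda p_n<\mu_n$ for all $n$, and $\iota\ge\iota_0$, the threshold defined in the proof of Lemma~\ref{lem:drift}.
\end{itemize}
\end{assum}

\begin{assum}\label{as:step}
The sequence $\alpha_k$ is deterministic and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.
\end{assum}

Regime (R1) holds if $w_{n,H}\ge w_l$ on $K$ and the increments of $\phi_{n,H}$ tend to infinity and are of larger order than those of the other $\phi_{n,j}$. The basis simulated in \cite{wu25} is of this kind. In (R2), $\underline I\ge0$ for every nondecreasing basis if $K$ lies in the nonnegative orthant. The choice $p_n\propto\mu_n$ gives $\lambda p_n<\mu_n$ in every stabilizable system, while uniform $p$ requires $\lambda<N\min_n\mu_n$.

The \emph{frozen chain} at $w$ is the process $z[k]$ with the weights held at $w$. Let $d_w$ be its invariant law, and let $\bar\delta(w,v)$ be the mean of $\delta_0(v)$ in its stationary version. Put
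\[
\sigma=\inf_{w\in K,\ \|u\|=1}\ \sum_zd_w(z)\big(u^T\phi(z)\big)^2,
\]
where $\|\cdot\|$ is the Euclidean norm. Let $L$ be the least constant with
\[
\|\bar\delta(w,v)-\bar\delta(w',v)\|\le L\|w-w'\|\qquad(w,w',v\in K).
\]
Lemma~\ref{lem:frozen} shows that these objects are well defined. Call $w^\circ\in K$ a \emph{TD fixed point} if
\begin{equation}\label{eq:fp}
(w-w^\circ)^T\bar\delta(w^\circ,w^\circ)\le0\quad\text{for all }w\in K.
\end{equation}
In the interior of $K$ this means $\bar\delta(w^\circ,w^\circ)=0$.

\section{Joint convergence guarantee}\label{sec:main}

\begin{thm}[Corrected joint convergence]\label{thm:main}
Let the system be stabilizable and let Assumptions~\ref{as:basis} and~\ref{as:step} hold. For every initial condition, algorithm \eqref{eq:proj} has the following properties.
\begin{enumerate}
\item[(a)] The traffic satisfies \eqref{eq:bounded}, and $\sup_k\E e^{\theta|x[k]|}<\infty$ for some $\theta>0$.
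\item[(b)] For every $v\in K$, almost surely
\[
\limsup_{k\to\infty}\|w[k]-v\|\le\frac{\sup_{w\in K}\|\bar\delta(w,v)\|}{(1-\gamma)\sigma}.
\]
\item[(c)] If the gain condition $L<(1-\gamma)\sigma$ holds, there is a unique TD fixed point $w^\circ$, and $w[k]\to w^\circ$ a.s. The average of the laws of $z[k]$ and $z[k+1]$ tends to $d_{w^\circ}$ in total variation.
\item[(d)] The gain condition holds if $N=1$. In regime (R2) it holds for all sufficiently large $\iota$.
\end{enumerate}
If the system is not stabilizable, no routing rule satisfies \eqref{eq:bounded}.
\end{thm}

The proof has three steps: i) a common Lyapunov function bounds the return time to $o=(0,1)$, the empty state with action $1$ (Lemma~\ref{lem:drift}); ii) the frozen chains depend regularly on the weights and approximate the learning process (Lemmas~\ref{lem:frozen} and~\ref{lem:couple}); iii) the weight error is tracked from one visit to $o$ to the next.

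Let $\F_k$ be generated by $z[0],\dots,z[k]$ and $\xi_0,\dots,\xi_{k-1}$. The letters $B,r$ denote positive constants that may change between occurrences, and a subscript shows an extra dependence. They do not depend on the weights, the step sizes, or the initial condition. \emph{In regime (R2) they do not depend on $\iota\ge\iota_0$ either.}

Besides Brouwer's theorem and the a.s.\ convergence of $L^2$-bounded martingales, the proof uses two textbook facts about an irreducible, positive recurrent chain on a countable set \cite[Secs.~1.7--1.8]{norris}. Its invariant law is the expected occupation measure of a cycle from a fixed state, divided by the mean cycle length. If its period is two, the average of its $h$-step and $(h+1)$-step laws converges to the invariant law in total variation as $h\to\infty$.

\subsection{Stochastic Boundedness and Recurrence}
Write $\PP_w$ for the transition operator of $x[k]$ under $\pi_w$.

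\begin{lem}\label{lem:drift}
There are constants $\theta>0$, $\varrho\in(0,1)$ and a function $W\ge1$, with $e^{\theta|x|}\le BW(x)$, such that
\begin{equation}\label{eq:drift}
\PP_wW(x)\le\varrho W(x)+B\ind{x=0}\quad\text{for all }w\in K.
\end{equation}
For \eqref{eq:proj}, and for each chain frozen at a point of $K$,
\begin{align}
\E W(x[k])&\le B\big(1+\varrho^kW(x[0])\big),\label{eq:mom}\\
\E[\tau^q\,|\,\F_T]&\le B_qW(x[T])\qquad(q\ge1),\label{eq:ret}
\end{align}
where $T$ is any finite stopping time and $\tau=\inf\{i\ge1:z[T+i]=o\}$.
\end{lem}

\begin{proof}
Put $\nu_n=\mu_n/\sum_b\mu_b$ in (R1) and $\nu_n=p_n$ in (R2). Then $\eta=\min_n(\mu_n-\lambda\nu_n)>0$. Fix an integer $M\ge6\lambda/\eta$.

\emph{The staircase.} For integers $1=\ell_1<\dots<\ell_M$, let $s(y)=\#\{i:\ell_i\le y\}/M$. The $\ell_i$ can be chosen so that, for all $x$ and all $w\in K$,
\begin{equation}\label{eq:stair}
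\sum_n\pi_w(n|x)s(x_n)\le\sum_n\nu_ns(x_n)+\frac2M .
\end{equation}

In (R1), take each $\ell_{i+1}$ so large that
\[
I_n(y;w)-I_b(y';w)\ge\iota\log(M/p_b)
\]
for all $y\ge\ell_{i+1}$, $y'<\ell_i$, $w\in K$, and $n,b$. Let $b$ be a shortest queue. If $s(x_n)\ge s(x_b)+2/M$, two thresholds separate $x_b$ from $x_n$, so $\pi_w(n|x)\le\pi_w(n|x)/\pi_w(b|x)\le p_n/M$. Such servers have total probability at most $1/M$. The left side of \eqref{eq:stair} is therefore at most $s(x_b)+2/M$, which suffices.

In (R2), take $\ell_i=i$. Choose $D\ge1$ with $I_n(y;w)-I_b(y';w)\le D$ for all $y<M$, $y'\ge0$, $w\in K$, and $n,b$. Set $\iota_0=MD$. If $x_n<M$, then $\pi_w(n|x)\ge p_ne^{-D/\iota}\ge p_n(1-1/M)$. Multiply by $1-s(x_n)$, which vanishes when $x_n\ge M$, and sum over $n$ to get \eqref{eq:stair}.

\emph{The drift.} Write $\mathcal L_wf=R\cdot(\PP_wf-f)$, and let
\[
V_1(x)=\sum_n\sum_{y=1}^{x_n}s(y).
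\]
A departure from server $n$ lowers $V_1$ by $s(x_n)$, and an arrival there raises it by at most $s(x_n)+1/M$. Since $s(0)=0$, \eqref{eq:stair} gives
\begin{align*}
\mathcal L_wV_1(x)&\le\frac{3\lambda}M-\sum_n(\mu_n-\lambda\nu_n)s(x_n)\\
&\le\frac\eta2-\eta\sum_ns(x_n).
\end{align*}
This is at most $-\eta/2$ when $|x|\ge N\ell_M$.

For the finitely many other states, take $\zeta\in(0,1)$ with $\lambda\zeta<\min_n\mu_n$, and let $V_2(x)=1-\zeta^{|x|}$. For $x\ne0$,
\[
\mathcal L_wV_2(x)\le-\big(\min_n\mu_n-\lambda\zeta\big)(1-\zeta)\zeta^{|x|-1}<0 .
\]
So for a large constant $A$, the function $V=V_1+AV_2\ge0$ has $\mathcal L_wV\le-\eta/2$ at every $x\ne0$. Its jumps have size at most $1+A$, and $V(x)\ge|x|-N\ell_M$.

Put $W=e^{\theta V}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, a small $\theta$ gives, for $x\ne0$,
\[
\frac{\PP_wW(x)}{W(x)}\le1-\frac{\theta\eta}{2\bar R}+\theta^2(1+A)^2=:\varrho<1 .
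\]
Any transition multiplies $W$ by at most a constant, so \eqref{eq:drift} also holds at $x=0$.

\emph{Consequences.} For $k\ge1$, condition on the history just before $a[k]$ is drawn. Then $x[k+1]$ has law $\PP_{w[k-1]}(x[k],\cdot)$. So \eqref{eq:drift} applies to every step after the first, and the first costs a constant factor. Iterating gives \eqref{eq:mom}.

The same iteration, started at $T$ and stopped at $x=0$, shows that the next visit to $x=0$ takes more than $i$ steps with conditional probability at most $B\varrho^iW(x[T])$. At each such visit, action $1$ has probability at least some constant $\epsilon>0$. Hence a $j$th further excursion from $x=0$ is needed with probability at most $(1-\epsilon)^j$. Minkowski's inequality gives
\[
\E[\tau^q|\F_T]^{1/q}\le B_qW(x[T])^{1/q}+B_q\sum_{j\ge1}(1-\epsilon)^{j/q},
\]
which proves \eqref{eq:ret}.
\end{proof}

\subsection{Regularity of the Policy and the Mean Update}
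Differentiating the softmax gives
\begin{equation}\label{eq:score}
\|\nabla_w\log\pi_w(a|x)\|\le B(1+|x|)^r/\iota .
\end{equation}
Put $G_k=B(1+|x[k]|)^r(1+\xi_k)$, with constants so large that $G_k\ge1$ and $G_k$ bounds both the norm and the Lipschitz constant of $\delta_k$ on $K$. Since $\Pi$ is nonexpansive,
\begin{equation}\label{eq:move}
\|w[k+1]-w[k]\|\le\alpha_kG_k .
\end{equation}
If $z[T]=o$, then $|x[T+i]|\le i$, and $\xi_{T+i}$ is independent of $\F_{T+i}$, which contains $\{\tau>i\}$. By \eqref{eq:ret} and Markov's inequality,
\begin{equation}\label{eq:env}
\E\big[G_{T+i}^2\ind{\tau>i}\,\big|\,\F_T\big]^{1/2}\le g_i,
\end{equation}
where the constants $g_i$ decay faster than every power of $i$. This too holds for both the learning process and the frozen chains.

\begin{lem}\label{lem:frozen}
For $w\in K$, the frozen chain is irreducible and positive recurrent with period two, and $d_w$ has all polynomial moments. Moreover $L\le B/\iota$ and $\sigma\ge1/B$.
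\end{lem}

\begin{proof}
Every action has positive probability, so the chain can empty the system and then build any pair $z$. Each step changes $|x|$ by one, and a return to $o$ in two steps is possible. Positive recurrence follows from \eqref{eq:ret}, and so do the moments, because $|x|\le\tau$ during a cycle.

Let $\E_w$ refer to the frozen chain started at $o$, and let $m(w)=\sum_{i\ge0}\E_w\ind{\tau>i}\in[1,B]$ be the mean cycle length. The cycle formula reads
\begin{equation}\label{eq:cycle}
m(w)\bar\delta(w,v)=\sum_{i\ge0}\E_w\big[\delta_i(v)\ind{\tau>i}\big].
\end{equation}
The $i$th term is a finite sum over paths of $i+1$ steps, in which only the path probabilities depend on $w$. By \eqref{eq:score}, their logarithms have gradients of norm at most $B(2+i)^{r+1}/\iota$. By \eqref{eq:env}, the derivative of the $i$th term then has norm at most $B(2+i)^{r+1}g_i/\iota$ on $K$. As $K$ is convex, the sum \eqref{eq:cycle} is bounded and $(B/\iota)$-Lipschitz in $w$. The same holds for $m\ge1$, so $L\le B/\iota$.

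Finally, choose finitely many pairs $z$ whose feature vectors span $\mathbb R^{NP}$. Each is reached from $o$ along a fixed path of probability at least $1/B$. By stationarity, $d_w(z)\ge d_w(o)/B=1/(Bm(w))$ for these pairs. Hence $\sigma\ge1/B$.
\end{proof}

\begin{lem}\label{lem:couple}
Let $T$ be a finite stopping time and let $v\in K$ be $\F_T$-measurable. The learning process after $T$ can be coupled with the chain frozen at $v$ and started at $z[T]$, using the same $\xi$'s, so that they differ within $h$ steps with conditional probability at most
\[
B(1+|x[T]|+h)^r\sum_{i<h}\E\big[\|w[T+i]-v\|\,\big|\,\F_T\big].
\]
\end{lem}

\begin{proof}
While the two agree, give them the same jump and couple their next actions maximally. By \eqref{eq:score}, $\|\pi_w(\cdot|x)-\pi_v(\cdot|x)\|_{\rm TV}\le B(1+|x|)^r\|w-v\|$. Sum over the $h$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

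\emph{Part (a) and the converse.} The exponential moment is \eqref{eq:mom}. Since $\bar Rt_k\ge\xi_0+\dots+\xi_{k-1}$ and $\E e^{-\xi_0}=1/2$, one has $\Pr(t_k\le t)\le\min\{1,e^{\bar Rt}2^{-k}\}$. Conditional mean holding times are at most $1/\lambda$. Cauchy--Schwarz and \eqref{eq:mom} therefore give
\begin{align*}
\int_0^t\E|x(s)|\,ds&\le\frac1\lambda\sum_k\big(\E|x[k]|^2\big)^{1/2}\Pr(t_k\le t)^{1/2}\\
&\le B\big(t+W(x[0])\big),
\end{align*}
which implies \eqref{eq:bounded}. Under any routing rule, $|x(t)|$ stochastically dominates an $M/M/1$ queue with rates $\lambda$ and $\sum_n\mu_n$. The mean of that queue diverges if $\lambda\ge\sum_n\mu_n$, which proves the converse.

\emph{The descent step.} Parts (b) and (c) rest on the following assertion. Let $v\in K$ and $u,\epsilon>0$ satisfy
\begin{equation}\label{eq:inward}
(w-v)^T\bar\delta(w,w)\le-\epsilon\quad\text{if }w\in K,\ \|w-v\|^2\ge u .
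\end{equation}
Then $\limsup_k\|w[k]-v\|^2\le u$ a.s.

To prove it, let $T_0<T_1<\cdots$ be the visits to $o$, which are finite by \eqref{eq:ret}. Write $\E_j=\E[\,\cdot\,|\F_{T_j}]$, $\beta_j=\alpha_{T_j}\le\alpha_j$, $\tau_j=T_{j+1}-T_j$, and $U_j=\|w[T_j]-v\|^2$. With sums over $T_j\le k<T_{j+1}$, put
\begin{gather*}
S_j=\sum_kG_k,\qquad Z_j=\sum_k(\beta_j-\alpha_k)G_k,\\
X_j=\sum_k(w[k]-v)^T\delta_k(w[k]).
\end{gather*}
Expand the squared distance to $v$ in \eqref{eq:proj}, use that $\Pi$ is nonexpansive, and sum over the cycle:
\begin{equation}\label{eq:rec}
U_{j+1}\le U_j+2\beta_jX_j+\beta_j^2S_j^2+BZ_j .
\end{equation}

First, the error terms are summable. By \eqref{eq:env} and Minkowski's inequality, $\E_jS_j^2\le B$. Hence $\sum_j\beta_j^2S_j^2$ has finite mean. So does $\sum_jZ_j$, because the $T_j$ are distinct and
\[
\sum_j\E_jZ_j\le\sum_ig_i\sum_{k\ge0}(\alpha_k-\alpha_{k+i})\le\alpha_0\sum_iig_i .
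\]
Also $|X_j|,\tau_j\le BS_j$. Thus $\sum_j\beta_j(X_j-\E_jX_j)$ and $\sum_j\beta_j(\tau_j-\E_j\tau_j)$ are $L^2$-bounded martingales and converge a.s. Since $\sum_j\beta_j\tau_j\ge\sum_{k\ge T_0}\alpha_k=\infty$ and $\E_j\tau_j\le B$, it follows that $\sum_j\beta_j=\infty$ a.s.

Second, with $w=w[T_j]$,
\begin{equation}\label{eq:mean}
\E_jX_j=m(w)(w-v)^T\bar\delta(w,w)+o(1)\quad(j\to\infty).
\end{equation}
To see this, expand the main term by \eqref{eq:cycle} and compare the $i$th terms of the two series. Both are at most $Bg_i$ in absolute value, so it suffices to treat a fixed $i$. For $l\le i$, \eqref{eq:move} bounds the conditional $L^2$ norm of $w[T_j+l]-w$ by $B_i\beta_j$. Replacing $w[T_j+i]$ by $w$ in the $i$th summand of $X_j$ thus changes its mean by at most $B_i\beta_j$. By Lemma~\ref{lem:couple}, the first $i+1$ steps differ from those of the frozen chain with probability at most $B_i\beta_j$. By Cauchy--Schwarz and \eqref{eq:env}, passing to that chain changes the mean by at most $B_i\sqrt{\beta_j}$. Since $\beta_j\to0$, \eqref{eq:mean} follows.

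Now \eqref{eq:rec} reads
\[
U_{j+1}\le U_j+2\beta_j\E_jX_j+Y_j,
\]
where $\sum_jY_j$ converges a.s. Here $\E_jX_j\le B$ always. For large $j$, \eqref{eq:inward} and \eqref{eq:mean} give $\E_jX_j\le-\epsilon/2$ whenever $U_j\ge u$. Hence $U_j<u$ infinitely often, since otherwise $U_j\to-\infty$. For large $j$, let $i\le j$ be the last index with $U_i<u$. Then
\[
U_j\le u+B\beta_i+\Big|\sum_{l=i}^{j-1}Y_l\Big|,
\]
and $i\to\infty$ with $j$, so $\limsup_jU_j\le u$. Within cycle $j$ the weights move by at most $\beta_jS_j\to0$. This proves the assertion.

\emph{Part (b).} Fix $w,v\in K$ and let $f=(w-v)^T\phi$. In the stationary chain frozen at $w$, Cauchy--Schwarz gives $\E[f(z[0])f(z[1])]\le\E f(z[0])^2$. Therefore
\begin{align}
&(w-v)^T\big(\bar\delta(w,w)-\bar\delta(w,v)\big)\nonumber\\
&\qquad=\gamma\E[f(z[0])f(z[1])]-\E f(z[0])^2\nonumber\\
&\qquad\le-(1-\gamma)\sigma\|w-v\|^2.\label{eq:diss}
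\end{align}
So \eqref{eq:inward} holds for some $\epsilon>0$ whenever $\sqrt u$ exceeds the bound in (b).

\emph{Part (c).} The map $w\mapsto\Pi(w+\bar\delta(w,w))$ is continuous on $K$, by Lemma~\ref{lem:frozen} and because $\bar\delta$ is affine in its second argument. Brouwer's theorem gives a fixed point $w^\circ$, and being a fixed point of this map is equivalent to \eqref{eq:fp}. By \eqref{eq:diss}, the definition of $L$, and \eqref{eq:fp},
\[
(w-w^\circ)^T\bar\delta(w,w)\le-\big((1-\gamma)\sigma-L\big)\|w-w^\circ\|^2 .
\]
The descent step now applies for every $u>0$, so $w[k]\to w^\circ$ a.s. This holds for each TD fixed point, so there is only one.

Let $\bar d_k$ be the average of the laws of $z[k]$ and $z[k+1]$. Let $\Gamma_h(z)$ be the average of the $h$-step and $(h+1)$-step laws of the chain frozen at $w^\circ$ and started at $z$. Apply Lemma~\ref{lem:couple} for $h+1$ steps, with $T=k$ and $v=w^\circ$. The mean of its bound tends to zero as $k\to\infty$, by Cauchy--Schwarz, \eqref{eq:mom}, and bounded convergence of the weights. Hence, for every $h$,
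\[
\limsup_k\|\bar d_k-d_{w^\circ}\|_{\rm TV}\le\sup_k\E\|\Gamma_h(z[k])-d_{w^\circ}\|_{\rm TV}.
\]
The right side tends to zero as $h\to\infty$, because $\Gamma_h(z)\to d_{w^\circ}$ for each $z$ and the $z[k]$ are tight by \eqref{eq:mom}.

\emph{Part (d).} If $N=1$, the policy does not depend on $w$, so $L=0$. In (R2), Lemma~\ref{lem:frozen} gives $L\le B/\iota$ and $\sigma\ge1/B$ with $B$ independent of $\iota$.\hfill$\square$

\medskip
The conclusions on the weights carry over to the original update in a conditional form.

\begin{cor}\label{cor:orig}
In Theorem~\ref{thm:main}, suppose that $w_{n,H}>w_l$ for all $n$ and all $w\in K$. Run \eqref{eq:orig} from any initial condition. Almost surely on the event that $w[k]\in K$ for all large $k$, the bound in (b) holds and, under the gain condition, $w[k]\to w^\circ$.
\end{cor}

\begin{proof}
A step with $\kappa_k<1$ ends with some $w_{n,H}=w_l$, hence outside $K$. So on the event that $w[k]\in K$ for all $k\ge k_0$, the iterates agree with those of \eqref{eq:proj} started at time $k_0$ and driven by the same randomness. Apply the theorem given $\F_{k_0}$, and take the union over $k_0$.
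\end{proof}

\section{Counterexamples to the original statement}\label{sec:counter}
This section uses the restrained update \eqref{eq:orig} and uniform $p$, exactly as in \cite{wu25}.

\begin{thm}\label{thm:false}
Fix any $\gamma\in(0,1)$ and $\iota>0$. Among the instances satisfying the hypotheses of \cite[Theorem 1]{wu25}:
\begin{enumerate}
\item[(i)] Conclusion \eqref{eq:tv} fails in all of them.
\item[(ii)] There is one with $w^*>w_l$ and $\Pr(w[k]\to w^*)=0$, for all initial conditions and all step sizes obeying Assumption~\ref{as:step}.
\item[(iii)] There is one, with step sizes obeying Assumption~\ref{as:step}, in which the left side of \eqref{eq:bounded} is infinite.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
Each transition changes $|x|$ by one. From a fixed initial state, the probability that $|x[k]|$ is even therefore alternates between $0$ and $1$.
\end{proof}

\begin{proof}[Proof of (ii)]
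Take $N=P=1$, $\lambda=1$, $\mu_1=2$, $C_1(y)=9y(y-1)$, and any $w_l\in(0,1)$. There is only one policy. Its transition operator $\PP$ is reversible, with invariant law $d^*(0)=1/4$ and $d^*(x)=\frac34\,2^{-x}$ for $x\ge1$. The mean one-step cost is
\[
\psi(0)=0,\qquad\psi(x)=3x^2-5x+4\quad(x\ge1).
\]
Choose the basis function $\phi_{1,1}(y)=\chi(y)(3y^2-11y+12)$, where $\chi$ is smooth and nondecreasing, equal to $0$ for $y\le11/6$ and to $1$ for $y\ge2$. This function is smooth, nonnegative, nondecreasing, and eventually quadratic, so it meets the hypotheses of \cite{wu25}. The feature at state $x$ is $\phi_{1,1}(x+1)=\psi(x)$.

On $L^2(d^*)$, the operator $\mathsf A=\mathrm{Id}-\gamma\PP$ is self-adjoint, positive, and invertible, and $Q^*=\sum_k\gamma^k\PP^k\psi=\mathsf A^{-1}\psi$. The minimizer of \eqref{eq:ls} and the zero of the mean update are
\[
w^*=\frac{\langle\psi,\mathsf A^{-1}\psi\rangle}{\langle\psi,\psi\rangle},\qquad
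w^\circ=\frac{\langle\psi,\psi\rangle}{\langle\psi,\mathsf A\psi\rangle}\ge1 .
\]
Cauchy--Schwarz gives $\langle\psi,\psi\rangle^2\le\langle\psi,\mathsf A\psi\rangle\langle\psi,\mathsf A^{-1}\psi\rangle$, with equality only if $\mathsf A\psi$ is a multiple of $\psi$. But $\psi(0)=0$ and $\mathsf A\psi(0)=-2\gamma$. Hence $w^\circ<w^*$.

Apply Corollary~\ref{cor:orig} with $K=[1,w^*+1]$, for which (R1) holds and $L=0$. On the event $w[k]\to w^*$, the iterates eventually stay in $K$, so they a.s.\ converge to $w^\circ\ne w^*$. That event is therefore null.
\end{proof}

Since $\psi(0)=0$, the value of $w^*$ is the same if \eqref{eq:ls} is weighted by the continuous-time stationary law $2^{-x-1}$. The gap can also be arbitrarily large. Summing the series gives $\langle\psi,\psi\rangle=600$, $\langle\psi,\PP\psi\rangle=556$, and $\langle\psi,1\rangle=9$. Thus $w^\circ=150/(150-139\gamma)<14$, while the constant component of $\psi$ alone gives $w^*\ge81/(600(1-\gamma))$.

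\begin{proof}[Proof of (iii)]
Take $N=2$, $P=1$, $\lambda=3$, $\mu_1=\mu_2=2$, $\phi_{n,1}(y)=y$, and $C_n(y)=y^2$. The basis hypotheses hold with $B_{de}=1/32$ and $\epsilon_w=1/8$. The policy ignores the state. On the open set
\[
\mathcal U=\{w:w_1>w_l,\ w_2>w_1+\iota\log5\}
\]
it sends jobs to server $1$ at a rate above $5/2>\mu_1$. Start with $w[0]\in\mathcal U$, $a[0]=1$, and $x[0]=(y_0,0)$, where $y_0\ge1/(1-\gamma)$.

Whatever the step sizes, $\Pr(w[k]\in\mathcal U)>0$ for every $k$. Indeed, follow the path on which every transition is an arrival and every action is $1$. At state $(y,0)$ the scalar TD error is
\[
(y+1)^2\xi_k/5-w_1[k]\big(y+1-\gamma(y+2)\big),
\]
which vanishes at a positive value of $\xi_k$. So each step has positive probability of staying on this path and keeping the weights in $\mathcal U$.

Now define the step sizes in blocks $j=1,2,\dots$, where block $j$ has $n_j$ steps of size $1/n_j$. Suppose the earlier blocks are fixed and have total length $k_j$. Put $J(t)=t^{-1}\int_0^t|x(s)|\,ds$, and consider the auxiliary process with $\alpha_k=0$ for $k\ge k_j$. On the event $w[k_j]\in\mathcal U$ its first queue grows linearly, so $\E J(t)\to\infty$ by Fatou's lemma. By monotone convergence, there are a time $s_j\ge j$ and an integer $h$ with
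\begin{equation}\label{eq:big}
\E\big[J(s_j)\ind{t_{k_j+h}>s_j}\big]>j .
\end{equation}

The variable in \eqref{eq:big} is a bounded function of the first $k_j+h$ transitions and holding times. Replace the zero step sizes by $1/n_j$. As $n_j\to\infty$, the movement of the weights during these $h$ steps tends to zero in probability. Since $\pi_w$ is continuous in $w$, coupling the actions maximally shows that the law of these transitions converges in total variation to the auxiliary law. So \eqref{eq:big} persists for some $n_j\ge\max\{h,2^j,n_{j-1}\}$, where $n_0=1$. Later blocks do not affect it.

The resulting sequence is nonincreasing, with $\sum\alpha_k=\sum_j1=\infty$ and $\sum\alpha_k^2=\sum_j1/n_j<\infty$. Yet $\E J(s_j)>j$ for all $j$.
\end{proof}

Each failure corresponds to a step in \cite{wu25}. The ergodic theorem used there requires aperiodicity. The final step identifies the zero of the mean update with the minimizer of \eqref{eq:ls}. The drift lemma is asserted for all admissible weights, but the chains frozen in $\mathcal U$ are transient.

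\section{Conclusions}\label{sec:con}
The joint convergence theorem of \cite{wu25} does not hold as stated. With a projection and the TD fixed point as the target, a corrected version follows from one staircase Lyapunov function and one inequality per regeneration cycle. For superlinear bases, stability holds throughout the stabilizable region at every temperature. Convergence to a point is proved under the gain condition, and no near-optimality of the limiting policy is asserted. Two questions are left open: (i) whether the weights converge at low temperature, and (ii) whether the unprojected update keeps the weights bounded for superlinear bases.

\end{document}
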